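# A Sharp Threshold for the Asymptotic Optimality of the Maximum-likelihood Filter in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum-likelihood (ML) filter replaces the likelihood of $N$ sensors by a Gaussian function and then runs a Kalman recursion. Marelli and Fu showed that this replacement becomes exact, at each time step, as $N$ grows. We determine how the errors of successive steps accumulate. The sensors are independent and satisfy smoothness, moment and consistency conditions. The state is linear Gaussian, with bounded second moment and non-degenerate initial covariance. Its process noise covariance is of order $rI$ and its transition matrix is within $O(\sqrt r)$ of the identity, where $r$ may depend on $N$. When the memory of the filter is at most polynomial in $N$, we give a formula, with a bound on the remainder, for its error in relative entropy and total variation. If an explicit skewness vector does not vanish asymptotically, the ML filter is asymptotically optimal, uniformly in time, if and only if $N^3r\to\infty$. One extra gradient evaluation per step gives a relative entropy error $O_P(1/N)$ for every polynomial memory. The results apply to quantized sensors, and the threshold is attained by sign quantizers.

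**Keywords:** sensor networks, Bayesian tracking, maximum likelihood, Bernstein–von Mises theorem, quantization.

## 1. INTRODUCTION

In a sensor network, many inexpensive nodes observe a common time-varying state. The state is often modelled as linear and Gaussian, while the measurements are non-linear, for instance because they are quantized. The exact Bayesian tracker then has no closed form. The ML filter [Wang et al., 2012] summarizes the measurements of each time step by their ML estimate and the Hessian of their log-likelihood, and passes this summary to a Kalman filter.

The main theorem of [Marelli and Fu, 2014] states that the standardized likelihood of one time step converges pointwise to a Gaussian function as the number $N$ of nodes grows. The journal version [Marelli et al., 2015] gives conditions under which the filter is asymptotically exact. The same approximation is used for latent Gaussian models in [Hrafnkelsson et al., 2021].

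Several results are known for related filters. A Bernstein–von Mises theorem for the discriminative Kalman filter is given in [Burkhart et al., 2020]. Time-uniform error orders for the Laplace–Gaussian filter are given in [Koyama et al., 2010], assuming bounds on derivatives of the exact log-posterior and of the transition density. The perturbation theory of [Del Moral and Gerber, 2026] bounds the global error of an approximate filter by its largest one-step error, up to a logarithm and a constant that depends on the model.

For a fixed state equation and large $N$, the current measurements dominate the prediction, so the filter makes little use of its past. The past matters when the state moves slowly, or is sampled quickly, relative to the accuracy of one set of measurements. If the process noise covariance is of order $rI$, the filter averages over about $1+(Nr)^{-1/2}$ steps. To our knowledge, earlier results do not determine how long this memory can be.

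In this paper we answer that question, for the state equations of Definition 1 and sensors satisfying (S1)–(S4) below. For memory at most polynomial in $N$, we show that the Bayesian posterior is approximated by the output of the ML filter shifted by an explicit vector $\beta_N/N$. The shift does not decrease with the memory, whereas the width of the posterior does. If $\beta_N$ does not vanish asymptotically, time-uniform optimality is therefore equivalent to $N^3r\to\infty$. We also show that one clipped Newton step restores optimality for every polynomial memory. We assume neither log-concavity nor any stability property of the Bayesian tracker, and the sensors may saturate.

Several ingredients have precedents. For a single posterior, $\beta_N/N$ is the classical difference between mean and mode [Lindley, 1980]. For a static parameter, averaging local estimates does not reduce their bias [Rosenblatt and Nadler, 2016], a Newton step improves the average [Huang and Huo, 2019], and sequential Gaussian approximation is accurate for large enough batches [Lee et al., 2025]. Our comparison with the Bayesian tracker differentiates the posterior density of the whole trajectory. This is related to the method of [Picard, 1991] for the extended Kalman filter, and to the score bounds for marginals in [Cui et al., 2024].

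Section 2 describes the filters, and Section 3 states the main result. Section 4 applies it to quantized measurements. Section 5 contains the proof, and Section 6 concludes. Three lemmas are proved in Appendix A.

**Notation:** We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm of a matrix or tensor, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Relative entropy is denoted by $D_{\rm KL}$, and total variation distance, with values in $[0,1]$, by $D_{\rm TV}$. The standard normal density and distribution function are $\phi$ and $\Phi$. For a third-order tensor $T$ and a matrix $B$, put $T[B]_i=\sum_{j,k}T_{ijk}B_{jk}$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. The state dimension $d$ is fixed.

## 2. PROBLEM DESCRIPTION

The state $x(t)\in\mathbb R^d$ obeys

$$x(t+1)=Ax(t)+w(t),\qquad t\ge0, \tag{1}$$

where $x(0)\sim\mathcal N(0,P)$ and the $w(t)\sim\mathcal N(0,R)$ are independent, and $P,R>0$. Given the trajectory, the measurements $y_n(t)$, for $1\le n\le N$ and $t\ge1$, are independent with positive densities $p_n(\cdot\,|x(t))$. Discrete measurements are allowed. Put

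$$\ell_t(x)=\sum_{n=1}^N\log p_n(y_n(t)|x),$$

and let $\mathcal Y_t$ be the $\sigma$-field of the measurements up to time $t$.

**Bayesian tracker:** Its output $\pi_t$ is the conditional law of $x(t)$ given $\mathcal Y_t$.

Let $\mu_t$ be a measurably chosen maximizer of $\ell_t$, and set $J_t=-\nabla^2\ell_t(\mu_t)\ge0$ and $h_t=J_t\mu_t$. With quantized sensors, a maximizer may fail to exist. In that case we skip the update by setting $J_t=0$ and $h_t=0$, and we regard $\mu_t$ as infinitely far from every point.

**Maximum likelihood filter:** Its output is $q_t=\mathcal N(m_t,\Sigma_t)$, with $m_0=0$ and $\Sigma_0=P$.

*Prediction:*
$$\Lambda_t=(A\Sigma_{t-1}A^T+R)^{-1}. \tag{2}$$

*Update:*
$$\Sigma_t=(\Lambda_t+J_t)^{-1},\qquad m_t=\Sigma_t(\Lambda_tAm_{t-1}+h_t). \tag{3}$$

This is the filter of [Marelli and Fu, 2014] in information form. The part of the score that it discards is

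$$\rho_t(x)=\nabla\ell_t(x)+J_tx-h_t. \tag{4}$$

The following variant restores this part at one point.

**Corrected filter:** Its output is $\tilde q_t=\mathcal N(\tilde m_t,\Sigma_t)$, with the same $\Sigma_t$, with $\tilde m_0=0$, and with

$$z_t=\Sigma_t(\Lambda_tA\tilde m_{t-1}+h_t),\qquad \tilde m_t=z_t+\Sigma_tg_t. \tag{5}$$

Here $g_t$ is the projection of $\rho_t(z_t)$ onto the centred ball of radius $\sqrt N$. The only additional quantity needed from the network is $\nabla\ell_t(z_t)$, which is a sum over the nodes.

We compare $q_t$ and $\tilde q_t$ with $\pi_t$, allowing $A$, $R$, $P$ and $t$ to depend on $N$. We write $|v|_t=|\Sigma_t^{-1/2}v|$.

## 3. MAIN RESULT

**Definition 1.** For $\kappa\ge1$ and $0<r\le1$, the class $\mathcal D(\kappa,r)$ consists of the triples $(A,R,P)$ such that

$$rI\le R\le\kappa rI,\qquad \|A-I\|\le\kappa\sqrt r,\qquad P\ge I/\kappa,\qquad \sup_{t\ge0}\mathbb E|x(t)|^2\le\kappa .$$

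The *memory* at time $t\geq1$ is $M_t=\min\{t,\ 1+(Nr)^{-1/2}\}$.

Every fixed model (1) with spectral radius of $A$ below one belongs to such a class. A slowly varying example is $A=\sqrt{1-r}\,I$, $R=rI$, $P=I$, which belongs to $\mathcal D(d,r)$ for every $r$.

**Notation.** The conditions on the sensors concern one time step, so we omit the time index in them. We write $\mathbb P_x$ and $\mathbb E_x$ when the state equals $x$, and $l_n(x)=\log p_n(y_n|x)$. Define

$$F_N(x)=-\tfrac1N\mathbb E_x\nabla^2\ell(x),\qquad T_N(x)=\tfrac1N\mathbb E_x\nabla^3\ell(x),\qquad \beta_N=\tfrac12F_N^{-1}\,T_N[F_N^{-1}]. \tag{6}$$

We set $\beta_N=0$ wherever this expression is undefined. The following conditions are required for all $b,\eta>0$ and $p\ge1$.

**(S1)** Each $l_n$ has four continuous derivatives, and
$$B_n(x)=\max_{1\le j\le4}\ \sup_{|z-x|\le1}\|\nabla^jl_n(z)\|$$
satisfies $\sup_n\sup_{|x|\le b}\mathbb E_xB_n(x)^p<\infty$. Under $\mathbb P_x$, the score $\nabla l_n(x)$ has mean zero and covariance $-\mathbb E_x\nabla^2l_n(x)$.

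**(S2)** $\liminf_N\inf_{|x|\le b}\lambda_{\min}(F_N(x))>0$.

**(S3)** Both $\sup_{|x|\le b}\mathbb P_x(|\mu-x|>\eta)$ and $\sup_{x\in\mathbb R^d}\mathbb P_x(|\mu|\le b,\ |\mu-x|>1)$ are negligible.

**(S4)** For some $\gamma\ge1$ independent of $p$, and all $x$ and $N$, the $L^p(\mathbb P_x)$ norm of $|\nabla\ell(x)|+\|J\|+|h|$ is at most $C_pN^\gamma e^{\gamma|x|}$.

In the theorem below, $Z=O_P(a)$ is meant uniformly. That is, for each $\eta>0$ there are $C$ and $N_0$ such that $\mathbb P(|Z|>Ca)\le\eta$ for all $N\ge N_0$ and all admissible $r,A,R,P,t$.

**Theorem 2.** *Assume (S1)–(S4), and fix $\kappa\ge1$ and an integer $K\ge1$. Consider all $r\in(0,1]$, $(A,R,P)\in\mathcal D(\kappa,r)$ and $t\ge1$ with $M_t\le N^K$. Put*

$$\Delta_t=\frac{|\beta_N(x(t))|_t}{N},\qquad \varepsilon_t=\frac1{\sqrt N}+\frac{\sqrt{M_t}}N .$$

*(a) We have $\|\Sigma_t\|=O_P(1/(NM_t))$ and $\|\Sigma_t^{-1}\|=O_P(NM_t)$. In particular, $\Delta_t=O_P(\sqrt{M_t/N})$.*

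*(b) The ML filter satisfies*

$$D_{\rm KL}\big(\pi_t\,\big\|\,\mathcal N(m_t+\beta_N(\mu_t)/N,\ \Sigma_t)\big)=O_P(\varepsilon_t^2), \tag{7}$$

$$\sqrt{2D_{\rm KL}(\pi_t\|q_t)}=\Delta_t+O_P(\varepsilon_t),\qquad D_{\rm TV}(\pi_t,q_t)=2\Phi(\Delta_t/2)-1+O_P(\varepsilon_t). \tag{8}$$

*(c) The corrected filter satisfies $D_{\rm KL}(\pi_t\|\tilde q_t)=O_P(1/N)$.*

*(d) Along any admissible sequence with $Nr\to0$ and $t\sqrt{Nr}\to\infty$,*

$$\Sigma_t^{-1}=\sqrt N\,W+o_P(\sqrt{N/r}),$$

*where $W\geq0$ is the solution of $WRW=F_N(x(t))$.*

For a fixed stable model, $M_t\le2$ for large $N$. The theorem then gives $D_{\rm KL}(\pi_t\|q_t)=O_P(1/N)$, uniformly in time. For a scalar state in the regime of part (d), it gives

$$\Delta_t^2=\frac1{\sqrt{N^3R}}\left(\frac{T_N(x(t))^2}{4F_N(x(t))^{7/2}}+o_P(1)\right).$$

The threshold visible in this formula holds in every dimension.

**Corollary 3.** *Assume (S1)–(S4). For each $N$, let the state equation belong to $\mathcal D(\kappa,r_N)$, and put $\mathcal E_N=\sup_{t\ge1}\mathbb E\,D_{\rm TV}(\pi_t,q_t)$.*

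*(i) If $N^3r_N\to\infty$, then $\mathcal E_N\to0$.*

*(ii) If $\liminf_N|\beta_N(x^\circ)|>0$ for some $x^\circ$, then the converse of (i) holds.*

*(iii) If $\liminf_N|\beta_N(x)|>0$ for almost every $x$, and $N^3r_N\to0$, then $\mathcal E_N\to1$.*

*(iv) If $r_N\ge N^{-K}$ for a fixed $K$, then $\sup_{t\ge1}\mathbb E\,D_{\rm TV}(\pi_t,\tilde q_t)\to0$.*

**Remark 4.** Theorem 2 of [Marelli and Fu, 2014] needs only two derivatives, does not require independent sensors, and gives convergence with probability one. Our conditions ask for more, although not in the case study of that paper, as Section 4 shows. Their conclusion concerns a single likelihood and does not involve $A$ or $R$. Corollary 3 shows that such a conclusion cannot by itself decide optimality when the state equation varies with $N$.

## 4. CASE STUDY: QUANTIZED MEASUREMENTS

Let

$$y_n(t)=\mathcal Q[c_n^Tx(t)+v_n(t)],$$

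where the $v_n(t)\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of the state. The quantizer $\mathcal Q$ divides $\mathbb R$ into finitely many, and at least two, intervals of positive length.

**Theorem 5.** *Suppose that*

$$\sup_n|c_n|<\infty,\qquad \liminf_{N}\lambda_{\min}\Big(\frac1N\sum_{n=1}^Nc_nc_n^T\Big)>0. \tag{9}$$

*Then (S1)–(S4) hold. If $\mathcal Q$ is the sign quantizer, then also $\liminf_N|\beta_N(x)|>0$ for every $x\ne0$. In that case, for state equations in $\mathcal D(\kappa,r_N)$, we have $\mathcal E_N\to0$ if and only if $N^3r_N\to\infty$, and $\mathcal E_N\to1$ if $N^3r_N\to0$.*

**Proof.** By rescaling, assume $\sigma=1$. Let $P_j(z)$ be the probability that $z+v_n$ falls in the $j$-th interval, and let $\psi_j=\log P_j$. The function $\psi_j$ is smooth. It is concave, because convolution preserves log-concavity. Moreover, $1+\psi_j''$ is the variance of a truncated normal variable. Hence $-1\le\psi_j''\le0$.

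*Step 1: (S1) and (S2).* There are finitely many outputs and the $c_n$ are bounded, so (S1) holds. Also,

$$F_N(x)=\frac1N\sum_n\iota(c_n^Tx)\,c_nc_n^T,\qquad \iota=\sum_j\frac{(P_j')^2}{P_j}.$$

The function $\iota$ is continuous and positive, since $P_1'<0$ for the leftmost interval. Thus (9) gives (S2).

*Step 2: (S3).* Fix $b$ and $\eta$, let $x\in\mathbb R^d$ be arbitrary, and put $\mathcal Z=\{z:|z|\le b,\ |z-x|\ge\eta\}$. For $z\in\mathcal Z$ and $u=(x-z)/|x-z|$, monotonicity of $P_1$ and the lower bound for $|P_1'|$ on compact sets give

$$|P_1(c_n^Tx)-P_1(c_n^Tz)|\ge c\min\{1,|c_n^T(x-z)|\}\ge c'|c_n^Tu|.$$

The constants do not depend on $x$. The Hellinger affinity of two laws is at most $\exp(-D_{\rm TV}^2/2)$. So independence and (9) give $\mathbb E_xe^{(\ell(z)-\ell(x))/2}\le e^{-c_1N}$ for large $N$, with $c_1>0$. Hence

$$\mathbb P_x\big(\ell(z)\ge\ell(x)-c_1N\big)\le e^{-c_1N/2}.$$

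On $\{|z|\le b\}$, the function $\ell/N$ has a deterministic Lipschitz constant. A union bound over a net in $\mathcal Z$, of size bounded independently of $x$ and $N$, gives

$$\sup_x\mathbb P_x\Big(\sup_{\mathcal Z}\ell\ge\ell(x)\Big)\le Ce^{-c_1N/2}.$$

Taking $\eta=1$ proves the second part of (S3). For the first part, replace $b$ by $b+\eta$. If $\ell<\ell(x)$ on the sphere $|z-x|=\eta$, concavity implies that a maximizer exists and that every maximizer lies inside the sphere.

*Step 3: (S4).* The bound on $\psi_j''$ gives $\|J\|\le CN$ and $|\nabla\ell(x)|\le CN(1+|x|)$. We also have

$$-z^2\psi_j''(z)\le C(1-\psi_j(z)).$$

This is clear on compact sets. As $z$ tends to infinity on a side where the interval is bounded, eventually $-\psi_j(z)\ge z^2/4$. On a side where it is unbounded, $P_j\to1$ and the derivatives of $P_j$ have Gaussian decay.

When $\mu$ exists, it follows that

$$\mu^TJ\mu\le C(N-\ell(\mu))\le C(N-\ell(0))\le C'N.$$

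Therefore $|h|\le\|J\|^{1/2}(\mu^TJ\mu)^{1/2}\le CN$, and (S4) holds.

*Step 4: the sign quantizer.* Let $H(z)=\phi(z)/\Phi(-z)$ and $\tau=\sum_jP_j\psi_j'''$. Since $\sum_jP_j'''=0$,

$$\tau(z)=\sum_j\Big(\frac{2(P_j')^3}{P_j^2}-\frac{3P_j'P_j''}{P_j}\Big)=\iota(z)\big[3z-2(H(z)-H(-z))\big].$$

The function $H$ is convex and satisfies $0<H'=H\cdot(H-z)<1$ [Sampford, 1953]. In particular, $H(1.6)<2.1$. Also $0.79<H(0)<0.8$ and $H'(0)=2/\pi<0.64$. For $0<z\le1.6$, convexity gives

$$H(z)-H(-z)\le\frac{2.1-0.79}{1.6}\,z+0.64z<1.46z.$$

For $z\ge1.6$, we have $H(z)-H(-z)<z+0.8\le1.5z$. Since $\tau$ is odd and continuous, on each bounded interval there is $c>0$ with $z\tau(z)\ge cz^2$.

Fix $x\ne0$. Since $F_N(x)$ is bounded, for large $N$,

$$x^TF_N\beta_N=\frac1{2N}\sum_n(c_n^Tx)\,\tau(c_n^Tx)\,c_n^TF_N^{-1}c_n\ \ge\ \frac cN\sum_n(c_n^Tx)^2|c_n|^2\ \ge\ \frac c{|x|^2}\Big(\frac1N\sum_n(c_n^Tx)^2\Big)^2.$$

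By (9), $\liminf_N|\beta_N(x)|>0$. The remaining assertions follow from Corollary 3. ∎

## 5. PROOF OF THE MAIN RESULT

Lemma 6 bounds the relative entropy by the output of a linear recursion, driven by the residual (4) at the true state. The proof consists of estimating this output. We use the inequality

$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2\qquad\text{if }p\ge2\text{ and }\mathbb E[Y|X]=0. \tag{10}$$

For scalar variables, see [Rio, 2009]. The vector case follows by taking inner products with an independent standard Gaussian vector.

Throughout, $N$ is large. The positive constants $c,C$ may depend on the sensors, $d,\kappa,K,p$, and the radius $b$ chosen in Step 2, but not on $N,r,A,R,P,t$. By Definition 1 and Gaussianity, each exponential moment of $|x(s)|$ is bounded uniformly in $s$, and

$$\|x(s)-x(s-1)\|_p\le C\sqrt r. \tag{11}$$

Put $\nu=Nr$ and $\omega_s=1/s+\sqrt\nu$, so that $1+1/\omega_s\le2M_s$. Let $\mathcal F_s$ be generated by the states and measurements up to time $s$.

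**Proof of Theorem 2.** There are six steps.

*Step 1: three linear recursions.* Call $v$ the *response* to an input $\xi$ if

$$v_s=\Sigma_s(\Lambda_sAv_{s-1}+\xi_s). \tag{12}$$

Let $\delta$ be the response to $\rho_s(x(s))$ with $\delta_0=0$, and define

$$\tilde\delta_s=m_s+\delta_s-\tilde m_s,\qquad e_s=m_s+\delta_s-x(s).$$

Substituting (1)–(5) shows the following.

- The sequence $\tilde\delta$ is the response to $\tilde\rho_s=\rho_s(x(s))-g_s$, with $\tilde\delta_0=0$.
- The sequence $e$ is the response to $\nabla\ell_s(x(s))-\Lambda_sw(s-1)$, with $e_0=-x(0)$.

By induction, $\Sigma_s\le\Lambda_s^{-1}\le\operatorname{Cov}x(s)\le\kappa I$. Thus

$$\Lambda_s^{1/2}A\Sigma_{s-1}A^T\Lambda_s^{1/2}=I-\Lambda_s^{1/2}R\Lambda_s^{1/2}\le(1-r/\kappa)I,$$

and therefore

$$|\Lambda_s^{1/2}Av|^2\le(1-r/\kappa)\,|v|_{s-1}^2. \tag{13}$$

Every response consequently satisfies $|v_s|_s\le\sqrt{1-r/\kappa}\,|v_{s-1}|_{s-1}+|\Sigma_s^{1/2}\xi_s|$. For each of the three inputs above, the last term has $L^p$ norm at most $CN^\gamma$. This follows from (S4) and $|\Sigma_s^{1/2}\Lambda_sw|\le|R^{-1/2}w|$. Since $\min\{t,1/r\}\le NM_t^2\le N^{2K+1}$, we obtain the rough bound

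$$\big\|\,|\delta_s|_s+|\tilde\delta_s|_s+|e_s|_s\big\|_p\le CN^\Gamma\quad(0\le s\le t),\qquad \Gamma=\gamma+2K+1. \tag{14}$$

*Step 2: localization.* Put $L=\lceil(4\Gamma+2)/\sqrt r\rceil$ and $k=K+3$. If $t\le kL$, set $s_0=\dots=s_k=0$. Otherwise set $s_i=t-(k-i)L$. In the latter case $t>\nu^{-1/2}$, so $\nu^{-1/2}\le M_t\le N^K$. In both cases $t-s_0\le CN^{2K+1}$. Write

$$\mathcal T_i=\{s:\max(s_i,1)\le s\le t\}.$$

Fix $b>1$, and take $c_0,C_0$ from Lemma 7 for the radius $b+1$. Define

$$E_s=\{|\mu_j|\le b\text{ and }c_0NI\le J_j\le C_0NI\text{ for }s_0<j\le s\},$$

$$G_s=E_s\cap\{|x(j)-\mu_j|\le1\text{ for }s_0<j\le s\}.$$

Then $E_s\in\mathcal Y_s$ and $G_s\in\mathcal F_s$. By the second part of (S3) and a union bound,

$$\mathbb P(E_t\setminus G_t)\text{ is negligible.} \tag{15}$$

By (11), $\mathbb E\max_{s_0\le s\le t}|x(s)|\le\sqrt\kappa+CkL\sqrt r\le C_*$, where $C_*$ does not depend on $b$. If this maximum is at most $b-1$, then $G_t$ can fail only when the event of Lemma 7(ii) fails at some time in $(s_0,t]$. Hence

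$$\mathbb P(G_t^c)\le C_*/(b-1)+o(1). \tag{16}$$

Since $b$ is arbitrary, it suffices to prove the assertions on $E_t$ or on $G_t$.

For $s\in\mathcal T_1$, Lemma 8 gives

$$\Lambda_s+c_0NI\ge cNM_sI,\qquad \|\Lambda_s\|\le CN/\omega_s\qquad\text{on }E_{s-1}, \tag{17}$$

and hence

$$cNM_sI\le\Sigma_s^{-1}\le CNM_sI\qquad\text{on }E_s. \tag{18}$$

Together with Lemma 7(i), this proves (a).

*Step 3: a bound for responses.* Let $1\le i<k$, $p\ge2$, $a\ge1$ and $a'\ge0$. Consider adapted sequences $v,\xi,\xi'$ such that, for $s_i<s\le t$, equation (12) holds on $G_s$ with input $\xi_s+\xi_s'$, and

$$\mathbb E[\xi_s|\mathcal F_{s-1}]=0,\qquad \|\xi_s1_{G_{s-1}}\|_p\le a,\qquad \|\xi'_s1_{G_s}\|_p\le aM_s^{-1/2}+a'.$$

Put $U_s=\|\,|v_s|_s1_{G_s}\|_p$. Assume that $U_{s_i}\le CN^\Gamma$ if $s_0>0$, and that $U_0\le Ca/\sqrt N$ if $s_0=0$. We claim that

$$U_s\le C\,\frac{a+a'\sqrt{M_s}}{\sqrt N}\qquad(s\in\mathcal T_{i+1}). \tag{19}$$

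It suffices to treat $a'=0$. Indeed, $M_s$ is non-decreasing, so to prove (19) at time $s$ we can replace $a$ by $a+a'\sqrt{M_s}$ at all times up to $s$.

The matrix $S_s=(\Lambda_s+c_0NI)^{-1/2}$ is $\mathcal F_{s-1}$-measurable. On $G_s$ we have $\Sigma_s\le S_s^2$, so

$$|v_s|_s\le|S_s(\Lambda_sAv_{s-1}+\xi_s)|+|S_s\xi_s'|.$$

On $G_{s-1}$, (13) and (17) give

$$\|S_s\|^2\le\frac C{NM_s},\qquad |S_s\Lambda_sAv|^2\le\frac{|v|_{s-1}^2}{1+c\omega_s}.$$

Enlarge $G_s$ to $G_{s-1}$ in the term containing $\xi_s$, and apply (10). This yields

$$U_s\le\Big(\frac{U_{s-1}^2}{1+c\omega_s}+\frac{Ca^2}{NM_s}\Big)^{1/2}+\frac{Ca}{\sqrt N\,M_s}.$$

Square this using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$, with $\eta=\min\{1,c\omega_s\}/3$. Put $\theta_s=(1+c\omega_s/3)^{-1}$. Then $(1+\eta)/(1+c\omega_s)\le\theta_s$, while $1+1/\eta$ and $(1-\theta_s)^{-1}$ are both at most $CM_s$. Therefore

$$U_s^2\le\theta_sU_{s-1}^2+(1-\theta_s)\,Ca^2/N.$$

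This proves (19) if $s_0=0$. If $s_0>0$, Bernoulli's inequality bounds a product of $L$ factors $\theta_s$ by

$$(1+c\sqrt{Nr}/3)^{-(4\Gamma+2)/\sqrt r}\le(1+c\sqrt N/3)^{-(4\Gamma+2)}\le CN^{-2\Gamma-1}.$$

So $U_{s_i}^2$ contributes at most $C/N$ after $L$ steps, and (19) follows.

*Step 4: the ML filter.* Let $\bar\beta_s$ be the value of $\beta_N$ at the projection of $x(s)$ onto the centred ball of radius $b+1$. Let $\bar\rho(x)=\mathbb E_x\rho(x)$. On $G_s$, the sequence $v_s=\delta_s-\bar\beta_s/N$ satisfies (12) with input $\xi_s+\xi_s'$, where

$$\xi_s=\big(\rho_s(x(s))-\bar\rho(x(s))\big)1_{\{|x(s)|\le b+1\}},$$

$$\xi_s'=\Big(\bar\rho(x(s))-\frac{J_s}N\bar\beta_s\Big)+\frac{\Lambda_s}N\big(A\bar\beta_{s-1}-\bar\beta_s\big).$$

The variable $\xi_s$ is centred given $\mathcal F_{s-1}$ and $x(s)$, and $\|\xi_s\|_2\le C$ by Lemma 7. By the same lemma, the first term of $\xi_s'$ has $L^2$ norm at most $C/\sqrt N$ on $G_s$. By Lemma 7(i), (11) and (17), the second has norm at most $C\sqrt r/\omega_s\le C/\sqrt N$ on $G_s$.

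The initial condition of Step 3, with $i=1$, follows from (14) and (18) if $s_0>0$, and from $|v_0|_0\le C/N$ if $s_0=0$. Hence (19) gives $\|\,|v_t|_t1_{G_t}\|_2\le C\varepsilon_t$.

Put $\alpha=\beta_N(\mu_t)/N$. By Lemma 7 and (18),

$$\big\|\,|\alpha-\beta_N(x(t))/N|_t\,1_{G_t}\big\|_2\le C\sqrt{M_t}/N. \tag{20}$$

The contribution of $E_t\setminus G_t$ to $\mathbb E|\delta_t-\alpha|_t^2$ is negligible, by (14), (15), (18) and Cauchy–Schwarz. Since $E_t\in\mathcal Y_t$, Lemma 6 now gives

$$\mathbb E\big[1_{E_t}D_{\rm KL}(\pi_t\|\mathcal N(m_t+\alpha,\Sigma_t))\big]\le\tfrac12\mathbb E\big[1_{E_t}|\delta_t-\alpha|_t^2\big]\le C\varepsilon_t^2.$$

With (16) and Markov's inequality, this proves (7).

Write the relative entropy in (7) as $\chi^2/2$, with $\chi\geq0$. When it is finite, $\pi_t$ has a mean $\bar m_t$, and for every $u$,

$$2D_{\rm KL}(\pi_t\|\mathcal N(u,\Sigma_t))=2D_{\rm KL}(\pi_t\|\mathcal N(\bar m_t,\Sigma_t))+|\bar m_t-u|_t^2.$$

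The triangle inequality in $\mathbb R^{1+d}$ then shows that $\sqrt{2D_{\rm KL}(\pi_t\|q_t)}$ differs from $|\alpha|_t$ by at most $\chi$. By Pinsker's inequality, $D_{\rm TV}(\pi_t,q_t)$ differs by at most $\chi/2$ from

$$D_{\rm TV}(\mathcal N(m_t+\alpha,\Sigma_t),q_t)=2\Phi(|\alpha|_t/2)-1.$$

Now (20) gives (8).

*Step 5: the corrected filter.* Apply Step 3 to $e$, with $i=1$, $\xi'=0$ and

$$\xi_s=\nabla\ell_s(x(s))1_{\{|x(s)|\le b+1\}}-\Lambda_sw(s-1).$$

By Lemma 7 and (17), we can take $a=C\sqrt N$ and $a'=0$. Using (18), we get, for every $p$,

$$\|e_s1_{G_s}\|_p\le C(NM_s)^{-1/2}\qquad(s\in\mathcal T_2). \tag{21}$$

We prove by induction on $i\le k$ that, for every $p$,

$$\|\tilde\rho_s1_{G_s}\|_p\le C\big(M_s^{-1/2}+N^{1-i/2}\big)\qquad(s\in\mathcal T_i). \tag{22}$$

The case $i=1$ follows from Lemma 7 and $|g_s|\le\sqrt N$. Suppose that (22) holds for some $i<k$. Step 3, with $\xi=0$ and $\xi'=\tilde\rho$, gives

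$$\big\|\,|\tilde\delta_s|_s1_{G_s}\big\|_p\le C\,\frac{1+N^{1-i/2}\sqrt{M_s}}{\sqrt N}\qquad(s\in\mathcal T_{i+1}). \tag{23}$$

We have $z_s-x(s)=e_s-\tilde\delta_s-\Sigma_sg_s$. So, for $s\in\mathcal T_{i+1}$, (18), (21) and (23) imply

$$\|(z_s-x(s))1_{G_s}\|_p\le C\big((NM_s)^{-1/2}+N^{-i/2}\big)\le C'N^{-1/2}. \tag{24}$$

Since $p$ is arbitrary, the part of $G_s$ on which $|z_s-x(s)|>1$ or $|\rho_s(x(s))|>\sqrt N$ has negligible probability. By Hölder's inequality and the case $i=1$, its contribution to (22) is negligible.

On the rest of $G_s$, the projection fixes $\rho_s(x(s))$. It is also non-expansive, and $\nabla\rho_s(z)=\nabla^2\ell_s(z)-\nabla^2\ell_s(\mu_s)$. Therefore

$$|\tilde\rho_s|\le|\rho_s(x(s))-\rho_s(z_s)|\le\Big(\sum_nB_n(x(s))\Big)\big(|\mu_s-x(s)|+|z_s-x(s)|\big)\,|z_s-x(s)|,$$

where the $B_n$ are those of the measurements at time $s$. On $G_s$, the first two factors have $L^p$ norms $O(N)$ and $O(N^{-1/2})$, for every $p$. Hölder's inequality and (24) give (22) for $i+1$.

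Now take $i=K+2$ and $s=t$ in (23). Since $M_t\le N^K$, we obtain $\mathbb E[1_{G_t}|\tilde\delta_t|_t^2]\le C/N$. By (14) and (15), the same holds with $E_t$ in place of $G_t$. Lemma 6, applied with $\alpha=\tilde m_t-m_t$, gives

$$\mathbb E[1_{E_t}D_{\rm KL}(\pi_t\|\tilde q_t)]\le C/N,$$

which proves (c).

*Step 6: the covariance.* Under the assumptions of (d), fix $\Theta>0$ and let $n=\lceil\Theta/\sqrt\nu\rceil$. For large $N$, the times $s=t-n,\dots,t$ belong to $\mathcal T_1$ and satisfy $M_s=1+\nu^{-1/2}$. Define

$$Z_s=\nu^{-1/2}R^{1/2}\Sigma_s^{-1}R^{1/2},\qquad Z_*=\big(R^{1/2}F_N(x(t))R^{1/2}/r\big)^{1/2}.$$

On $G_t$, all these matrices lie between $cI$ and $CI$. Put $\vartheta=\max_{t-n<s\le t}\|J_s/N-F_N(x(t))\|$. Then $\vartheta1_{G_t}\to0$ in probability. This follows from Lemma 7 with $p$ large and a union bound, together with (11) and $n\sqrt r\to0$.

With $\hat A=R^{-1/2}AR^{1/2}=I+O(\sqrt r)$, equations (2)–(3) give, on $G_t$,

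$$\begin{aligned}Z_s&=\big(\hat AZ_{s-1}^{-1}\hat A^T+\sqrt\nu I\big)^{-1}+\sqrt\nu\,\big(Z_*^2+O(\vartheta)\big)\\&=Z_{s-1}-\sqrt\nu\,(Z_{s-1}^2-Z_*^2)+\sqrt\nu\,O(\sqrt\nu+N^{-1/2}+\vartheta).\end{aligned}$$

We have $Z^2-Z_*^2=Z(Z-Z_*)+(Z-Z_*)Z_*$. The map $X\mapsto Z_{s-1}X+XZ_*$ is self-adjoint for the Frobenius inner product, with spectrum in $[2c,2C]$. Each step therefore contracts the Frobenius norm of $Z_s-Z_*$ by a factor $1-2c\sqrt\nu$, up to the displayed remainder. Hence

$$\|Z_t-Z_*\|\le C\big(e^{-2c\Theta}+\sqrt\nu+N^{-1/2}+\vartheta\big)\qquad\text{on }G_t.$$

Let $N$, then $\Theta$, then $b$ tend to infinity. Since $\sqrt\nu\,R^{-1/2}Z_*R^{-1/2}=\sqrt N\,W$, part (d) follows. ∎

**Proof of Corollary 3.** In case (i), $\sup_tM_t=o(N)$, so $\Delta_t$ and $\varepsilon_t$ tend to zero in probability, uniformly in $t$. Apply (8) and the bound $D_{\rm TV}\le1$. In case (iv), $\sup_tM_t$ is at most polynomial in $N$, so Theorem 2(c) and Pinsker's inequality apply.

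For (ii), suppose that $N^3r_N$ is bounded along a subsequence, and take $t=N$. Then $cN\le M_t\le N$ and $\varepsilon_t\to0$. By (11), $x(t)-x(0)\to0$ in probability. By Lemma 7(i), $|\beta_N|\ge c$ on a fixed ball around $x^\circ$ for large $N$. Since $I/\kappa\le P\le\kappa I$, the state $x(t)$ lies in this ball with probability bounded away from zero. By Theorem 2(a), $\Delta_t$ exceeds a positive constant with probability bounded away from zero. Hence (8) shows that $\mathcal E_N\not\to0$.

For (iii), take $t=\lfloor\min\{N^{3/2},(Nr_N)^{-1/2}\}\rfloor$. Then $M_t/N\to\infty$ and $\varepsilon_t\to0$, and again $x(t)-x(0)\to0$ in probability. The laws of $x(0)$ are tight and have uniformly bounded densities. Fatou's lemma on bounded sets therefore gives

$$\lim_{\eta\downarrow0}\limsup_N\mathbb P(|\beta_N(x(0))|\le\eta)=0.$$

By Lemma 7(i), the same holds for $x(t)$. Theorem 2(a) gives $\Delta_t\to\infty$ in probability, and (8) completes the proof. ∎

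## 6. CONCLUSION

For regular sensors and the state equations of Definition 1, the ML filter has an offset $\beta_N/N$ that averaging over time does not remove. When this offset is non-degenerate, as it is for sign quantizers, the filter is asymptotically optimal uniformly in time exactly when $N^3r\to\infty$. The corrected filter is asymptotically optimal whenever $r$ is at least a fixed negative power of $N$.

The results do not cover a growing state dimension, process noise with unbounded condition number, or the corrected filter with superpolynomial memory.

## Appendix A. LEMMAS

**Lemma 6.** *Let $\delta$ be the response (12) to $\rho_s(x(s))$, with $\delta_0=0$. For every $\mathcal Y_t$-measurable vector $\alpha$,*

$$D_{\rm KL}(\pi_t\|\mathcal N(m_t+\alpha,\Sigma_t))\le\tfrac12\mathbb E\big[|\delta_t-\alpha|_t^2\,\big|\,\mathcal Y_t\big].$$

**Proof.** Fix the measurements. Let $\Pi$ be the posterior law of the trajectory $(x_0,\dots,x_t)$. Let $Q$ be the Gaussian law obtained by replacing each $\ell_s(x_s)$ by $h_s^Tx_s-\frac12x_s^TJ_sx_s$. Its last marginal is $q_t$. Moreover, $d\Pi/dQ$ is proportional to $e^V$, where

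$$V=\sum_{s=1}^t\big(\ell_s(x_s)-h_s^Tx_s+\tfrac12x_s^TJ_sx_s\big),\qquad \nabla_{x_s}V=\rho_s(x_s).$$

Let $C_s=\operatorname{Cov}_Q(x_t,x_s)$. Replacing each $h_s$ by $h_s+\xi_s$ shifts the $Q$-mean of $x_t$ by $\sum_sC_s\xi_s$. By (3), this shift also equals the response to $\xi$ started at zero. Thus $\delta_t=\sum_sC_s\rho_s(x_s)$.

For $s<t$, write $x_s=\zeta_s+C_s^T\Sigma_t^{-1}x_t$. Under $Q$, the vector $\zeta=(\zeta_s)_{s<t}$ is independent of $x_t$. So the conditional law $\Pi_\zeta$ of $x_t$ given $\zeta$, under $\Pi$, is proportional to $e^Vq_t$. At fixed $\zeta$, the gradient of $V$ in $x_t$ is $\Sigma_t^{-1}\delta_t$. The density $f$ of $\Pi_\zeta$ with respect to $\mathcal N(m_t+\alpha,\Sigma_t)$ therefore satisfies

$$\nabla\log f=\Sigma_t^{-1}(\delta_t-\alpha).$$

The Gaussian logarithmic Sobolev inequality [Gross, 1975], valid for every positive $C^1$ density $f$, states that

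$$D_{\rm KL}(\Pi_\zeta\|\mathcal N(m_t+\alpha,\Sigma_t))\le\tfrac12\int|\Sigma_t^{1/2}\nabla\log f|^2\,d\Pi_\zeta .$$

Average over $\zeta$ under $\Pi$, and use convexity of relative entropy. ∎

**Lemma 7.** *Assume (S1)–(S4) and fix $b$. There are $c_0,C_0>0$ such that, for large $N$ and every $p\geq1$, the following hold uniformly in $|x|\le b$, with norms taken under $\mathbb P_x$.*

*(i) On $\{|x|\le b\}$, the functions $F_N$ and $\beta_N$ are bounded and Lipschitz, uniformly in $N$.*

*(ii) The event $\Omega=\{|\mu-x|\le1,\ c_0NI\le J\le C_0NI\}$ fails with negligible probability, and*

$$\big\|\big(|\mu-x|+\|J/N-F_N(x)\|\big)1_\Omega\big\|_p=O(N^{-1/2}).$$

*(iii) $\|\nabla\ell(x)\|_p=O(\sqrt N)$, $\|\rho(x)\|_p=O(1)$, and $\mathbb E_x\rho(x)=F_N(x)\beta_N(x)+O(N^{-1/2})$.*

**Proof.** Let $f$ be an entry of $\nabla^2l_n$ or $\nabla^3l_n$. For $x,z$ in the ball with $|x-z|\le1$, and $x_\theta=z+\theta(x-z)$, Fubini's theorem gives

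$$\mathbb E_xf(x)-\mathbb E_zf(z)=\mathbb E_x[f(x)-f(z)]+\int_0^1\mathbb E_{x_\theta}\big[f(z)\nabla l_n(x_\theta)^T(x-z)\big]\,d\theta.$$

By (S1), both terms are $O(|x-z|)$. So $F_N$ and $T_N$ are bounded and Lipschitz, and (S2) gives (i).

For $j=1,2,3$, put $X_j=N^{-1}(\nabla^j\ell(x)-\mathbb E_x\nabla^j\ell(x))$, and let $X=\|X_1\|+\|X_2\|+\|X_3\|$. Let $\bar B=N^{-1}\sum_nB_n(x)$. By independence and (10), both $\|X\|_p$ and $\|\bar B-\mathbb E_x\bar B\|_p$ are $O(N^{-1/2})$. This gives the bound on $\nabla\ell(x)=NX_1$. Together with (S3), it shows that

$$\Omega'=\{\bar B\le\mathbb E_x\bar B+1,\ X\le\eta,\ |\mu-x|\le\eta\}$$

fails with negligible probability, for each fixed $\eta\in(0,1]$. By (S2), we can choose $\eta,c_0,C_0$ so that, on $\Omega'$,

$$c_0NI\le-\nabla^2\ell(z)\le C_0NI\qquad\text{for }|z-x|\le\eta.$$

In particular, $\Omega'\subset\Omega$.

Work on $\Omega'$, and put $u=\mu-x$. From $\nabla\ell(\mu)=0$ we obtain successively

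$$|u|\le X/c_0,\qquad J/N=F_N(x)+O(X),\qquad u=F_N(x)^{-1}X_1+O(X^2).$$

This proves (ii), because the quantities there are bounded on $\Omega\setminus\Omega'$.

Still on $\Omega'$, Taylor's formula at $\mu$ gives

$$\rho(x)=\int_0^1(1-\theta)\,\nabla^3\ell(\mu-\theta u)[uu^T]\,d\theta=\frac N2\,T_N\big[F_N^{-1}X_1X_1^TF_N^{-1}\big]+O(NX^3).$$

Outside $\Omega'$, both $\rho(x)$ and the quadratic term have negligible $L^p$ norms, by (S4) and Cauchy–Schwarz. Since $\mathbb E_xX_1X_1^T=F_N(x)/N$, part (iii) follows. ∎

**Lemma 8.** *Let $(A,R,P)\in\mathcal D(\kappa,r)$, $\nu=Nr$ and $s>s_0\ge0$. Suppose that $c_0NI\le J_j\le C_0NI$ for $s_0<j<s$. If $s_0>0$, suppose also that $s-s_0>r^{-1/2}$ and $\nu\ge N^{-2K}$. Then, for large $N$,*

$$\Lambda_s+c_0NI\ge cNM_sI,\qquad \|\Lambda_s\|\le CN\min\{s,\nu^{-1/2}\}.$$

*The constants and the lower bound on $N$ depend only on $\kappa,K,c_0,C_0$.*

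**Proof.** For the lower bound, let $a_j=\lambda_{\min}(\Sigma_j^{-1})/N$. Since $\|A\|^2\le1+3\kappa^2\sqrt\nu$, (2) gives

$$\lambda_{\min}(\Lambda_j)/N\ge f(a_{j-1}),\qquad f(a)=\frac a{1+3\kappa^2\sqrt\nu+\kappa\nu a}.$$

Choose $c_1>0$ with $3\kappa^2c_1+\kappa c_1^2\le c_0/2$. Then $f(a)\ge a-c_0/2$ for $a\le c_1/\sqrt\nu$. Since $f$ is increasing,

$$\lambda_{\min}(\Lambda_j)/N+c_0\ge\min\{a_{j-1},c_1/\sqrt\nu\}+c_0/2.$$

For $s_0<j<s$, the left side is at most $a_j$. By induction, its value at $j=s$ is at least

$$\min\{(s-s_0)c_0/2,\ c_1/\sqrt\nu+c_0/2\}.$$

In both cases of the lemma $s-s_0\ge M_s/2$, so the lower bound follows.

For the upper bound, the case $\nu\ge1$ follows from $\|\Lambda_s\|\le1/r=N/\nu$. Let $\nu<1$ and $N\ge16\kappa^2$, so that $AA^T\ge(1-\sqrt\nu/2)I$. With $\bar a_j=\|\Sigma_j^{-1}\|/N$, (2) gives

$$\|\Lambda_j\|/N\le\bar f(\bar a_{j-1}),\qquad \bar f(a)=\frac a{1-\sqrt\nu/2+\nu a}\le2a.$$

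It therefore suffices to bound $\bar a_{s-1}$. Put $C_1=\max\{2,4C_0\}$ and $a_*=C_1/\sqrt\nu$. For $a\ge a_*$, we have $\bar f(a)+C_0\le(1-\sqrt\nu/4)a$. For $a\le a_*$, we have $\bar f(a)\le a+C_1$ and, by monotonicity, $\bar f(a)+C_0\le a_*$. Thus, for $s_0<j<s$,

$$\bar a_j\le\max\{(1-\sqrt\nu/4)\bar a_{j-1},\,a_*\},\qquad \bar a_j\le\bar a_{j-1}+C_0+C_1.$$

If $s_0=0$, then $\bar a_0\le\kappa/N\le1$, so $\bar a_{s-1}\le C\min\{s,\nu^{-1/2}\}$.

If $s_0>0$, then $\bar a_{s_0+1}\le N^{2K}+C_0$, while $(1-\sqrt\nu/4)^{s-s_0-2}\le2e^{-\sqrt N/4}$. Hence $\bar a_{s-1}\le a_*$ for large $N$. Since $s>\nu^{-1/2}$ in this case, the proof is complete. ∎
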